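\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^\top}
\newcommand{\define}{\coloneqq}
\newcommand{\card}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert_1}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Lower Bounds for Lifted Cover Inequalities with One Down-Lifted Variable for Knapsacks with Few Different Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A knapsack on $n$ items is $\sigma$-sparse if its items have at most $\sigma$ different weights.
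Hojny and Roy showed that the up-lifted minimal cover inequalities of such a knapsack form $n^{O(\sigma)}$ equivalence classes, can be separated in time $n^{O(\sigma)}$, and can be expressed by an extended formulation of size $n^{O(\sigma)}$.
The lifted cover inequalities used by solvers also involve down-lifting.
We determine how far the three results extend to this family.

All three bounds remain polynomial for fixed $\sigma$, with exponent $2^{O(\sigma)}$.
Our main result is that an exponential exponent is unavoidable as soon as a single variable is down-lifted.
For large $\sigma$, and $n$ large in terms of $\sigma$, we construct knapsacks for which these inequalities form $n^{2^{\Omega(\sigma)}}$ classes and every linear extended formulation of their closure has size $n^{2^{\Omega(\sigma)}}$.
Their exact separation is W[1]-hard in $\sigma$, even for weights given in unary.
Under the Exponential Time Hypothesis, it cannot be done in time $f(\sigma)N^{2^{o(\sigma)}}$ for any computable function $f$, where $N$ is the input length.
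\end{abstract}

\section{Introduction}

We study cutting planes for the \emph{knapsack set} $K^{a,\beta}=\{x\in\{0,1\}^n : a\T x\le\beta\}$ and its convex hull, the \emph{knapsack polytope} $P^{a,\beta}$.
Such sets arise from the individual rows of a binary program.
A set $C$ of items whose weight exceeds the capacity is a \emph{cover}, and it gives the valid inequality $\sum_{i\in C}x_i\le\card{C}-1$.
Sequential lifting turns cover inequalities into facets.
It fixes each variable outside of $C$ to $0$ or $1$, such that $C$ is a minimal cover for the remaining capacity, and then releases the fixed variables one at a time.
Releasing a variable from $0$ is called \emph{up-lifting}, and releasing it from $1$ is called \emph{down-lifting}.
The result is a \emph{lifted cover inequality} (LCI).
An LCI is \emph{simple} if it can be obtained without down-lifting.

Hojny and Roy~\cite{HR} noticed that many knapsacks in benchmark instances have few different weights, and they call a knapsack with at most $\sigma$ different weights \emph{$\sigma$-sparse}.
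Up to permuting items of equal weight, such a knapsack has only $n^{O(\sigma)}$ simple LCIs.
By enumerating these equivalence classes, they separate simple LCIs in time $O(\sigma^2n^{2\sigma})$.
By modeling each class with sorting networks, they obtain an extended formulation of size $n^{O(\sigma)}$.
The separation heuristics of solvers, however, use down-lifting as well~\cite{GNS98,Wolter}.
This raises the question of whether sparsity helps to the same extent for the family that these heuristics search.

We show that it does not.
For arbitrary LCIs, the number of classes, the separation time, and the size of an extended formulation are at most $n^{2^{O(\sigma)}}$ (Theorem~\ref{thm:upper}).
Already with \emph{one} down-lifted variable, none of the three exponents can be reduced to $2^{o(\sigma)}$, even at the price of an arbitrary computable factor $f(\sigma)$ (Theorem~\ref{thm:lower}).
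The bounds on classes and formulations are unconditional, and the bound on the running time assumes the Exponential Time Hypothesis (ETH).

These bounds are caused by the family of inequalities, and not by the polytope that it relaxes.
Indeed, one can optimize over $P^{a,\beta}$ in time $\sigma^{O(\sigma)}$ times a fixed polynomial~\cite{EKMR}, and hence separate over it in such time~\cite{GLS}.
Moreover, a disjunction over the numbers of items chosen of each weight describes $P^{a,\beta}$ with $n^{O(\sigma)}$ inequalities.
The LCIs are thus much harder than both the simple LCIs, which they contain, and the set of all facets, in which they are contained.

Section~\ref{sec:results} states the two theorems and proves the upper bound.
Section~\ref{sec:construction} constructs knapsacks with $O(\log k)$ different weights whose LCIs can express any objective that is a sum of pairwise terms on $k+k$ variables with a large domain.
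Section~\ref{sec:lower} derives the lower bounds from this construction.

\paragraph{Related Literature}
Sequential lifting goes back to~\cite{Balas,Padberg,Wolsey}, and the coefficients of simple LCIs are well understood~\cite{BalasZemel,Zemel}.
Gu, Nemhauser, and Savelsbergh~\cite{GNS98} popularized the scheme that splits a minimal cover into two parts and down-lifts one of them between two phases of up-lifting.
Our lower bounds apply to this scheme, for which a single inequality can be computed in polynomial time~\cite{Gu}.
If up- and down-lifting alternate arbitrarily often, already computing the LCI for a given order is NP-hard~\cite{ChenDai}.
Separation is NP-hard for cover inequalities and for several of their strengthenings~\cite{DLZ,GNS99,KNT}, and knapsack polytopes can have superpolynomial extension complexity~\cite{PVV}.
These hardness results do not restrict the number of different weights.

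Two of our tools are taken from other areas.
Jansen, Ohnesorge, and Pirotton~\cite{JOP} store a table in one large integer and read it with logarithmically many integer variables.
Following~\cite{JOPT}, they then merge all constraints into one knapsack equation.
We use both ideas in Section~\ref{sec:equation}.
They obtain a double-exponential lower bound for high-multiplicity bin packing, which does not rule out fixed-parameter algorithms, and such an algorithm has since been given~\cite{KK}.
For extended formulations, we use the unique disjointness matrix~\cite{FMPTW,KW}, with its bits arranged in $k$ groups as in~\cite{GHT}.
Our contribution is to make the lifting procedure carry out the required computation, with few weights and one down-lifting step.

\paragraph{Basic Definitions and Notation}
We write $[n]\define\{1,\dots,n\}$, $[n]_0\define[n]\cup\{0\}$, and $a(X)\define\sum_{i\in X}a_i$, and we identify sets of items with their incidence vectors.
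All knapsacks have integer data with $0<a_i\le\beta$.
A set $X$ is \emph{feasible} if $a(X)\le\beta$.
It is \emph{tight} for an inequality $\alpha\T x\le\rho$ if it is feasible and $\alpha(X)=\rho$.
The items of one weight form a \emph{weight class}.
Two inequalities are \emph{equivalent} if they differ by a permutation of the items that preserves the weight classes.

A \emph{unit facet} is a facet-defining inequality $\alpha\T x\le\rho$ of $P^{a,\beta}$ such that $\alpha\in\Z_+^n$ and some entry of $\alpha$ equals $1$.
The \emph{closure} of a family $\cF$ of inequalities is the set of all points of $[0,1]^n$ that satisfy them.
The \emph{separation problem} for $\cF$ asks, given a knapsack and a rational point $\bar x$, whether $\bar x$ violates a member of $\cF$.
An \emph{extended formulation} of a polytope is a linear system whose solution set projects onto the polytope, and its \emph{size} is its number of inequalities.
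We refer to~\cite{Cygan} for W[1]-hardness and ETH.

\section{Down-Lifted Cover Inequalities for Sparse Knapsacks}
\label{sec:results}

We call an LCI a \emph{1-LCI} if it can be obtained by down-lifting exactly one item, which together with $C$ forms a minimal cover of the original knapsack.
Every LCI is a unit facet.
The following theorem therefore applies to the 1-LCIs, to all LCIs, and to every family in between.

\begin{theorem}
\label{thm:lower}
There is a constant $\varepsilon_0>0$ with the following property.
Let $\cF$ be a family of inequalities that, for every knapsack, contains all 1-LCIs and only unit facets.
\begin{enumerate}
\item Let $\sigma$ be sufficiently large, and let $n$ be sufficiently large in terms of $\sigma$.
Then there is a $\sigma$-sparse knapsack with at most $n$ items and capacity at most $n$ whose 1-LCIs form at least $n^{2^{\varepsilon_0\sigma}}$ equivalence classes, and for which every extended formulation of the closure of $\cF$ has size at least $n^{2^{\varepsilon_0\sigma}}$.
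\item The separation problem for $\cF$ is W[1]-hard with respect to $\sigma$.
Unless ETH fails, it cannot be solved in time $f(\sigma)N^{2^{\varepsilon_0\sigma}}$ for any computable function $f$, where $N$ is the input length.
Both statements hold even if $a$ and $\beta$ are given in unary, $\bar x\in[0,1]^n$, and $a\T\bar x\le\beta$.
\end{enumerate}
\end{theorem}

Up to the value of $\varepsilon_0$, these bounds are best possible.

\begin{theorem}
\label{thm:upper}
The LCIs of a $\sigma$-sparse knapsack on $n\ge2$ items form at most $n^{2^{O(\sigma)}}$ equivalence classes.
They can be separated in time $n^{2^{O(\sigma)}}N^{O(1)}$, and their closure has an extended formulation of size $n^{2^{O(\sigma)}}$.
The same holds for the 1-LCIs.
\end{theorem}

Section~\ref{sec:background} defines lifting formally, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

\subsection{Background on Sequential Lifting}
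\label{sec:background}

Let $C,D\subseteq[n]$ be disjoint, with $\card{C}\ge2$, and let $C$ be an inclusionwise minimal set of weight greater than $\beta-a(D)$.
Fix an order of the items in which $C$ comes first.
The procedure maintains a set $F$ of free items, the capacity $\beta_F\define\beta-a(D\setminus F)$, and an inequality $\sum_{i\in F}\alpha_ix_i\le\rho_F$.
It starts with $F=C$ and the cover inequality of $C$.
The next item $i$ is added to $F$ as follows.
\begin{itemize}
\item If $i\notin D$, we require $a_i\le\beta_F$, keep the right-hand side, and set
\begin{equation}
\label{eq:up}
\alpha_i\define\rho_F-\max\{\alpha(X):X\subseteq F,\ a(X)\le\beta_F-a_i\}.
\end{equation}
\item If $i\in D$, we increase the right-hand side by
\begin{equation}
\label{eq:down}
\alpha_i\define\max\{\alpha(X):X\subseteq F,\ a(X)\le\beta_F+a_i\}-\rho_F.
\end{equation}
\end{itemize}
The inequality reached at $F=[n]$ is an LCI.
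It is simple if $D=\emptyset$, and it is a 1-LCI if $\card{D}=1$ and $C\cup D$ is a minimal cover of $K^{a,\beta}$.
At each stage, every free item has weight at most $\beta_F$, and the current inequality defines a facet of the knapsack polytope with items $F$ and capacity $\beta_F$; see~\cite[Section~II.2.1]{NW}.
Its coefficients are non-negative integers and equal $1$ on $C$, so it is a unit facet.

\begin{observation}
\label{obs:unit}
If $\alpha\T x\le\rho$ is a unit facet, then its tight sets span $\R^n$, the number $\rho$ is a positive integer, and $0\le\alpha_i\le\rho\le n!$ for all $i$.
\end{observation}
\begin{proof}
Singletons are feasible, so $P^{a,\beta}$ is full-dimensional and $\rho\ge\max_i\alpha_i\ge1$.
There are $n$ affinely independent tight sets.
Hence $\rho$ is an integer, and these sets are linearly independent because $\rho\neq0$.
Thus $\alpha/\rho$ solves a nonsingular $0/1$ system with all-ones right-hand side.
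By Cramer's rule, its entry $1/\rho$ is at least $1/n!$.
\end{proof}

To recognize an inequality as an LCI, it suffices to give one tight set per item.

\begin{lemma}
\label{lem:witness}
Let $C$, $D$, and the order be as above.
Let $\alpha\T x\le\rho$ be valid for $K^{a,\beta}$, with $\alpha_i=1$ for $i\in C$ and $\rho=\card{C}-1+\alpha(D)$.
Suppose that every $i\notin C$ has a \emph{witness}, that is, a tight set $X_i$ such that $i$ is the last item of the symmetric difference of $X_i$ and $D$.
Then sequential lifting produces $\alpha\T x\le\rho$.
\end{lemma}
\begin{proof}
Assume inductively that the coefficients on $F$ are correct and that $\rho_F=\rho-\alpha(D\setminus F)$.
Let $i$ be the next item and $F'=F\cup\{i\}$.
By validity, $\alpha(X)\le\rho-\alpha(D\setminus F')$ for all $X\subseteq F'$ with $a(X)\le\beta_{F'}$.
Since $X_i\setminus F'=D\setminus F'$, the set $X_i\cap F'$ is such a set and attains equality.
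If $i\notin D$, it contains $i$, so $a_i\le\beta_F$ and the maximum in~\eqref{eq:up} is $\rho_F-\alpha_i$.
If $i\in D$, it avoids $i$, so the maximum in~\eqref{eq:down} is $\rho_F+\alpha_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

We first count classes of unit facets, using the parity argument familiar from Doignon's theorem~\cite{Doignon}.

\begin{lemma}
\label{lem:count}
The unit facets of a $\sigma$-sparse knapsack on $n\ge2$ items form at most $n^{2^{O(\sigma)}}$ equivalence classes.
\end{lemma}
\begin{proof}
Let $\alpha\T x\le\rho$ be a unit facet, and sort each weight class $W_j$ by non-increasing coefficient.
A \emph{group} is a maximal set of items with the same weight and the same coefficient.
Let $\mathcal V\subseteq\R^n$ be the space of vectors that are constant on each group.
Let $X_c$ consist of the first $c_j$ items of every $W_j$, and let $T$ be the set of vectors $c$ for which $X_c$ is tight.
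A tight set with $c_j$ items in each $W_j$ must use $c_j$ largest coefficients of $W_j$.
It therefore meets every group in as many items as $X_c$ does, and $c\in T$.
By Observation~\ref{obs:unit}, the only $y\in\mathcal V$ with $y(X_c)=0$ for all $c\in T$ is $y=0$.

Fix $j$ and a residue class modulo $2$ that meets $T$.
Let $c$ and $c'$ be members of $T$ in this class with smallest and largest $j$-th entry.
The set $X_{(c+c')/2}$ is feasible, so its value is at most $\rho=(\alpha(X_c)+\alpha(X_{c'}))/2$.
In every weight class, the partial sums of $\alpha$ are concave.
It follows that those of $W_j$ are affine between $c_j$ and $c'_j$, which means that the items at positions $c_j+1,\dots,c'_j$ lie in one group.
Hence the partial sums of any $y\in\mathcal V$ are affine on this interval as well, and two linear conditions make them vanish there.
Imposing these conditions for all $j$ and all residue classes forces $y=0$.
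The number of groups is therefore $\dim\mathcal V\le\sigma2^{\sigma+1}$.

The vector $\alpha/\rho$ is the unique solution in $\mathcal V$ of $\dim\mathcal V$ suitable equations $y(X_c)=1$, and its smallest positive entry is $1/\rho$.
Thus the class is determined by the weight and size of each group, listed in sorted order, and by $\dim\mathcal V$ vectors $c\in[n]_0^\sigma$.
There are $n^{O(\sigma^22^\sigma)}$ such descriptions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first claim follows from Lemma~\ref{lem:count}.
To list the classes, describe a stage of the lifting procedure by its \emph{state}, which consists of $\rho_F$ and, for each $j$, of the number $\card{(D\setminus F)\cap W_j}$ and the multiset of coefficients on $F\cap W_j$.
Applying Lemma~\ref{lem:count} for each of the at most $(n+1)^{2\sigma}$ choices of cardinalities shows that there are $n^{2^{O(\sigma)}}$ states.
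Their coefficients are at most $n!$.
A state has at most $2\sigma$ successors, and each maximum in~\eqref{eq:up} or~\eqref{eq:down} is found by trying all cardinalities of the sets $X\cap W_j$.
The initial states are given by the cardinalities of $C\cap W_j$ and $D\cap W_j$.
A graph search thus lists all classes of LCIs, and restricting the initial states lists those of 1-LCIs.

As in~\cite{HR}, a most violated member of a class is found by sorting $\bar x$ within each weight class.
Finally, by duality for the assignment problem, $x$ satisfies all inequalities equivalent to $\alpha\T x\le\rho$ if and only if there are $y,y'\in\R^n$ with $y([n])+y'([n])\le\rho$ and $y_i+y'_{i'}\ge\alpha_ix_{i'}$ whenever $a_i=a_{i'}$.
This takes $O(n^2)$ inequalities per class.
\end{proof}

\section{Sparse Knapsack Models for Pairwise Functions}
\label{sec:construction}

Throughout this section, fix integers $k,\nu\ge2$.
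A number or a running time is \emph{moderate} if it is at most $f(k)\nu^{O(1)}$, where $f$ is computable and the exponent is an absolute constant.
A \emph{pairwise function} is a function
\[
g(p,q)=\sum_{r,s\in[k]}g_{rs}(p_r,q_s),\qquad p,q\in[\nu-1]_0^k,
\]
given by integer tables $g_{rs}$.
We write $\norm{g}$ for the sum of the absolute values of all table entries.

Our goal is a knapsack with $O(\log k)$ different weights that has one 1-LCI for each pair $(p,q)$, such that the violations of these inequalities can be prescribed by any pairwise function.
We first define a polytope $Q$ whose integral vertices express pairwise functions (Section~\ref{sec:cube}).
We then describe $Q$ by conditions that only depend on how many items are taken from five sets (Section~\ref{sec:counts}), and we encode these conditions in one equation (Section~\ref{sec:equation}).
Finally, we build a knapsack for which the unit facets through a certain point correspond to the integral vertices of $Q$ (Section~\ref{sec:knapsack}).

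\subsection{A Polytope of Lifting Coefficients}
\label{sec:cube}

Let $L\define\nu^4$ and $m\define2k+k^2$.
We use variables $\gamma_{\ell,i}$ for $\ell\in[m]$ and $i\in[L]$, and we call $\ell$ a \emph{block}.
Put $U_\ell\define\sum_{i\in[L]}\gamma_{\ell,i}$ and $U_0\define0$.
The blocks $r\in[k]$ will represent $p_r$, and the blocks $k+s$ with $s\in[k]$ will represent $q_s$.
The remaining $k^2$ blocks are the \emph{pair blocks}, which we denote by $\ell(r,s)$.
Every block has a constant $V_\ell$ and an affine function $\lambda_\ell$ of $\gamma$:
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
block $\ell$ & $V_\ell$ & $\lambda_\ell$\\
\midrule
$r$ & $\nu(L-\nu+1)$ & $\nu$\\
$k+s$ & $L-\nu+1$ & $1$\\
$\ell(r,s)$ & $L^2-L+1$ & $L+(U_r-V_r)+(U_{k+s}-V_{k+s})$\\
\bottomrule
\end{tabular}
\end{center}
In each case, $\lambda_\ell=\kappa_\ell+U_{\ell'}+U_{\ell''}$ for an integer $\kappa_\ell$ and indices $\ell',\ell''<\ell$.
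These indices are $r$ and $k+s$ for a pair block, and $0$ otherwise.
Define
\[
Q\define\big\{\gamma\in\R^{m\times L}:\ 0\le\gamma_{\ell,i}\le\lambda_\ell\ \text{ and }\ 2U_\ell\ge2V_\ell-1\ \text{ for all }\ell\in[m],\ i\in[L]\big\}.
\]
On $Q$, the pair blocks satisfy $L-1\le\lambda_\ell\le L+\nu^2-1$.
Hence all blocks satisfy
\begin{equation}
\label{eq:bounds}
0<\lambda_\ell\le2L\qquad\text{and}\qquad0\le U_\ell\le2L^2.
\end{equation}
A point $\gamma\in Q$ is a \emph{corner} if $\gamma_{\ell,i}\in\{0,\lambda_\ell\}$ for all $\ell$ and $i$.
The odd right-hand sides in the definition of $Q$ serve the following purpose.

\begin{observation}
\label{obs:corner}
Every integral vertex of $Q$ is a corner.
\end{observation}
\begin{proof}
No constraint $2U_\ell\ge2V_\ell-1$ is active at an integral point.
A vertex has at least $mL$ active constraints, and by~\eqref{eq:bounds} at most one of the two bounds on each $\gamma_{\ell,i}$ is active.
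\end{proof}

At a corner, the sum $U_\ell$ is the product of $\lambda_\ell$ and the number of non-zero entries of the block.
This product allows affine functions to imitate arbitrary tables.

\begin{lemma}
\label{lem:objective}
There are corners $\gamma^{p,q}$, for $p,q\in[\nu-1]_0^k$, with pairwise different vectors $(U_\ell)_{\ell\in[m]}$ and the following property.
For every pairwise function $g$, one can compute in polynomial time a rational affine function $h$ such that $h(\gamma^{p,q})=g(p,q)$ for all $p,q$, and such that $h\le0$ on all corners if $g\le0$.
\end{lemma}
\begin{proof}
At a corner, we have $U_r=V_r+\nu p_r$ and $U_{k+s}=V_{k+s}+q_s$ for unique $p,q\in[\nu-1]_0^k$.
Consider a pair block $\ell=\ell(r,s)$.
Put $\mu\define\nu p_r+q_s$, so that $\lambda_\ell=L+\mu$ and $\mu^2<L$, and let $Z\define\{i\in[L]:\gamma_{\ell,i}=0\}$.
Then $U_\ell=(L+\mu)(L-\card Z)$.
Since
\[
(L+\mu)(L-\mu)\ge L^2-L+1\qquad\text{and}\qquad(L+\mu)(L-\mu-1)\le L^2-L,
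\]
the constraint $2U_\ell\ge2V_\ell-1$ is equivalent to $\card Z\le\mu$.
Call a corner \emph{regular} if $Z=[\mu]$ in each pair block.
Every pair $(p,q)$ arises from a regular corner: take $L-\nu+1+p_r$ non-zero entries in block $r$, take $L-\nu+1+q_s$ in block $k+s$, and fill the pair blocks accordingly.
Let $\gamma^{p,q}$ be such a corner.

For $i\in[L]$, let $\theta_i\define\frac1{L+i-1}-\frac1{L+i}$.
For each pair block, define the affine function
\[
\psi_\ell\define\frac{\lambda_\ell}{L}-1-\sum_{i\in[L]}\theta_i(\lambda_\ell-\gamma_{\ell,i}).
\]
At a corner, telescoping gives
\[
\psi_\ell=\frac{\mu-\card Z}{L+\card Z}+\lambda_\ell\Big(\sum_{i=1}^{\card Z}\theta_i-\sum_{i\in Z}\theta_i\Big).
\]
For $i<L$, we have $\theta_i-\theta_{i+1}=\frac{2}{(L+i-1)(L+i)(L+i+1)}\ge\frac1{4L^3}$.
Thus both summands are non-negative.
Moreover, $\psi_\ell=0$ if $Z=[\mu]$, and $\psi_\ell\ge\frac1{4L^2}$ otherwise.

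For $t\in[\nu^2-1]_0$, let $\chi_{\ell,t}\define(\gamma_{\ell,t+1}-\gamma_{\ell,t})/(L+t)$, where $\gamma_{\ell,0}\define0$.
At every corner, $\card{\chi_{\ell,t}}\le2$.
If $Z=[\mu]$, then $\chi_{\ell,t}$ equals $1$ for $t=\mu$ and $0$ otherwise.
Consequently,
\[
h\define\sum_{r,s\in[k]}\ \sum_{i,j\in[\nu-1]_0}g_{rs}(i,j)\,\chi_{\ell(r,s),\nu i+j}\;-\;4L^2\,(2\norm g+1)\sum_{r,s\in[k]}\psi_{\ell(r,s)}
\]
equals $g(p,q)$ at the regular corners belonging to $(p,q)$, and it is negative at all corners that are not regular.
\end{proof}

\subsection{A Description by Five Cardinalities}
\label{sec:counts}

Let $M$ be the disjoint union of five sets $M_1,\dots,M_5$, which will become weight classes.
Each of them is divided into blocks $1,\dots,m$.
The blocks of $M_1$ and $M_2$ have $L$ items, and those of $M_3$, $M_4$, and $M_5$ have one item.
Let $b_i$ be the number of the block that contains item $i$.
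For $X\subseteq M$, let $c(X)\define(\card{X\cap M_j})_{j\in[5]}$.

The set $M_1$ carries the variables of $Q$, and the other sets are auxiliary.
For $\gamma\in\R^{m\times L}$, define $\eta(\gamma)\in\R^M$ by its values on block $\ell$:
\[
\gamma_{\ell,1},\dots,\gamma_{\ell,L}\ \text{ in }M_1,\qquad0\ \text{ in }M_2,\qquad-U_\ell\ \text{ in }M_3,\qquad U_{\ell-1}-U_\ell\ \text{ in }M_4\text{ and }M_5.
\]
A set $X\subseteq M$ is \emph{initial} if, in each $M_j$, it consists of a subset of one block together with all preceding blocks.
Table~\ref{tab:counts} defines a set $\cC$ of pairwise different vectors $c$ and a function $\varphi_0$ on $\cC$.
Its last column states what the inequalities $\eta(X)\le\varphi_0(c)$, for the initial sets $X$ with $c(X)=c$, become when $\eta=\eta(\gamma)$.

\begin{table}[ht]
\centering
\caption{The set $\cC$, where $\ell\in[m]$ and $\tau\in[L]_0$.}
\label{tab:counts}
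\smallskip
\begin{tabular}{@{}clcl@{}}
\toprule
type & $c$ & $\varphi_0(c)$ & condition on $\gamma$\\
\midrule
0 & $(0,0,0,0,0)$ & $0$ & $0\le0$\\
1 & $(0,\ (\ell-1)L+1,\ 0,\ 0,\ 0)$ & $0$ & $0\le0$\\
2 & $((\ell-1)L+1,\ 0,\ \ell-1,\ \ell',\ \ell'')$ & $\kappa_\ell$ & $\gamma_{\ell,i}\le\lambda_\ell$ for all $i$\\
3 & $((\ell-1)L+\tau,\ \ell L-\tau,\ \ell,\ 0,\ 0)$ & $0$ & $\sum_{i\in I}\gamma_{\ell,i}\le U_\ell$ whenever $\card I=\tau$\\
4 & $(\ell L,\ 0,\ \ell-1,\ \ell,\ 0)$ & $0$ & $0\le0$\\
5 & $(\ell L,\ 0,\ \ell-1,\ 0,\ \ell)$ & $0$ & $0\le0$\\
6 & $(0,\ 0,\ 0,\ \ell,\ \ell)$ & $1-2V_\ell$ & $-2U_\ell\le1-2V_\ell$\\
\bottomrule
\end{tabular}
\end{table}

The conditions of type~3 together are equivalent to $\gamma\ge0$.
Thus the last column describes exactly $Q$.

A knapsack cannot distinguish initial sets from other sets with the same cardinalities.
We therefore add a steep staircase that makes initial sets the most valuable ones.
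Let $G\define4L^2$.
For an initial set $X$, the sum $b(X)$ depends only on $c=c(X)$, and we denote it by $S(c)$.
Define
\[
\xi(\gamma)\define\eta(\gamma)-Gb\qquad\text{and}\qquad\varphi(c)\define\varphi_0(c)-G\,S(c).
\]
A vector $\xi\in\R^M$ is \emph{admissible} if $\xi(X)\le\varphi(c(X))$ for all $X\subseteq M$ with $c(X)\in\cC$.
A set that attains equality is \emph{binding} for $\xi$.
The \emph{anchors} are the initial sets of types~1, 4, and~5, and those of type~3 with $\tau=L$.
There are $m(L+3)$ anchors, and they cover $M$.

\begin{lemma}
\label{lem:admissible}
A vector $\xi\in\R^M$ is admissible with all anchors binding if and only if $\xi=\xi(\gamma)$ for some $\gamma\in Q$.
In this case, $-(m+1)G\le\xi_i\le0$ for all $i\in M$.
\end{lemma}
\begin{proof}
Put $\eta\define\xi+Gb$.
For an initial set $X$ with $c=c(X)\in\cC$, we have $\xi(X)-\varphi(c)=\eta(X)-\varphi_0(c)$.

Suppose that $\xi$ is admissible and that all anchors are binding.
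Let $\gamma$ be the restriction of $\eta$ to $M_1$.
By induction on $\ell$, the anchors of type~1 show that $\eta$ vanishes on $M_2$.
Those of type~3 then show that the first $\ell$ entries on $M_3$ sum to $-(U_1+\dots+U_\ell)$.
Those of types~4 and~5 show that the first $\ell$ entries on $M_4$, and on $M_5$, sum to $-U_\ell$.
Hence $\eta=\eta(\gamma)$, and Table~\ref{tab:counts} gives $\gamma\in Q$.

Conversely, let $\xi=\xi(\gamma)$ with $\gamma\in Q$.
By~\eqref{eq:bounds}, we have $\card{\eta_i}\le G/2$ for all $i$.
This gives the bounds on $\xi_i$, and it shows that $b_i<b_{i'}$ implies $\xi_i\ge\xi_{i'}$.
Among the sets with given cardinalities, $\xi(X)$ is therefore maximized by an initial set.
By Table~\ref{tab:counts}, the vector $\xi$ is admissible and the anchors are binding.
\end{proof}

The next lemma will provide the lifting order on $M$.

\begin{lemma}
\label{lem:order}
If $\gamma$ is a corner, then $M$ can be ordered such that every item is the last item of a set that is binding for $\xi(\gamma)$.
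\end{lemma}
\begin{proof}
For $\ell=1,\dots,m$, let $I_\ell\define\{i:\gamma_{\ell,i}=\lambda_\ell\}$ and append the items of block $\ell$ in the following order.
In each case we name a binding initial set that contains the item and no later item.
\begin{enumerate}
\item The items of $M_2$, using type~1.
\item The items of $M_1$ with index in $I_\ell$, using type~2. Recall that $\ell',\ell''<\ell$.
\item The item of $M_3$, using type~3 with $I=I_\ell$.
\item The items of $M_1$ with index $i\notin I_\ell$, using type~3 with $I=I_\ell\cup\{i\}$.
\item The items of $M_4$ and $M_5$, using types~4 and~5.\qedhere
\end{enumerate}
\end{proof}

\subsection{An Equation with Few Variables}
\label{sec:equation}

We now encode $\cC$ and $\varphi$ with $O(\log k)$ variables.
The table look-up in the second step below is the one of~\cite{JOP}.
It produces huge numbers, so we apply it only to data that do not depend on $\nu$.

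\begin{lemma}
\label{lem:equation}
There are a positive integer $v=O(\log k)$ and moderate positive integers $\Gamma$, $n_1,\dots,n_v$, and $w_0<w_1<\dots<w_{v+5}<2w_0\le R$ with the following property.
Consider the system
\begin{equation}
\label{eq:equation}
\sum_{j=0}^vw_jy_j+\sum_{j=1}^5w_{v+j}c_j=R,\qquad y_j\le n_j\ \ (j\in[v]),\qquad c_j\le\card{M_j}\ \ (j\in[5])
\end{equation}
in non-negative integers.
Every solution satisfies $c\in\cC$ and $y_v=\Gamma+\varphi(c)$, and every $c\in\cC$ extends to a solution.
The system, and a solution for a given $c$, can be computed in moderate time.
\end{lemma}
\begin{proof}
\emph{Step 1: Records.}
Fix a type and a block $\ell$ in Table~\ref{tab:counts}.
The corresponding vectors are $c=c^0+\tau(1,-1,0,0,0)$ with $0\le\tau\le\bar\tau$, where $\bar\tau=L$ for type~3 and $\bar\tau=0$ otherwise.
The first $(\ell-1)L+t$ items of $M_1$ or $M_2$, with $t\in[L]_0$, contribute $L\binom\ell2+\ell t$ to $S(c)$.
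For type~3, the sets $M_1$ and $M_2$ thus contribute $2L\binom\ell2+\ell L$ together.
Hence $\varphi(c)$ has a value $\varphi^0$ that does not depend on $\tau$.
Since $L=\nu^4$ and $G=4\nu^8$, the seven numbers $c^0_1,\dots,c^0_5,\bar\tau,\varphi^0$ are integer polynomials in $\nu$ of degree at most $12$.
We call the list of their $91$ coefficients a \emph{record}.
There are at most $6m+1$ records, and they depend on $k$ only.

\emph{Step 2: Selecting a record.}
After adding a common constant, all entries of all records lie in $[E-1]_0$ for some $E\ge2$.
Repeat records until there are $2^d$ of them, where $d=O(\log k)$, and concatenate them to an integer $o_0$ with $91\cdot2^d$ digits in base $E$.
For $i\in[d]$, put $E_i\define E^{91\cdot2^{d-i}}$ and introduce integer variables $o_i,o_i',o_i''\in[E_i-1]_0$ and $s_i\in\{0,1\}$ with
\[
o_{i-1}=o_i'+E_io_i'',\qquad\card{o_i-o_i'}\le E_is_i,\qquad\card{o_i-o_i''}\le E_i(1-s_i).
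\]
Then $o_i$ is the lower or the upper half of $o_{i-1}$, depending on $s_i$, so $o_d$ ranges exactly over the records.
One more equation writes $o_d$ in terms of $91$ digit variables in $[E-1]_0$.
With slack variables, we obtain $O(\log k)$ equations in $O(\log k)$ bounded non-negative integer variables.
All their data depend on $k$ only.

\emph{Step 3: Evaluating the record.}
The quantities $c^0$, $\bar\tau$, and $\varphi^0$ are affine functions of the digit variables, with integer coefficients of moderate absolute value.
Let $\Gamma\define\max_{c\in\cC}\card{\varphi(c)}$.
Introduce variables $c_j\in[\card{M_j}]_0$, $\tau,\tau'\in[L]_0$, and $y\in[2\Gamma]_0$, together with the seven equations
\[
c=c^0+\tau(1,-1,0,0,0),\qquad\tau+\tau'=\bar\tau,\qquad y=\Gamma+\varphi^0.
\]
The pairs $(c,y)$ that occur in solutions are exactly the pairs $(c,\Gamma+\varphi(c))$ with $c\in\cC$.
Rename the variables other than $c$ as $y_2,\dots,y_v$, such that $y_v=y$, and let $n_j$ be the upper bound of $y_j$.

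\emph{Step 4: Merging the equations.}
Let $\Phi$ and $\Psi$ be affine functions with integer coefficients, and let $\Lambda$ be an integer with $\card{\Phi}<\Lambda$ within the variable bounds.
For integer points within these bounds, $\Phi+\Lambda\Psi=0$ holds if and only if $\Phi=\Psi=0$.
We first merge the equations of Step~2 in this way, which gives numbers that depend on $k$ only.
We then merge in the seven equations of Step~3.

Next, we merge in, as $\Psi$, the equation $y_1+\sum_{j=2}^vjy_j+\sum_{j=1}^5(v+j)c_j=n_1$.
Here $y_1\in[n_1]_0$ is a new variable and $n_1$ is the largest possible value of the other terms, so this does not restrict the old variables.
We take $\Lambda$ also larger than twice the absolute value of every coefficient of $\Phi$.
The coefficients of $y_1,\dots,y_v,c_1,\dots,c_5$ then become positive and strictly increasing.

Finally, we merge in the equation $y_0+\sum_{j=1}^vy_j+\sum_{j=1}^5c_j=\card M+\sum_{j=1}^vn_j$ with a new variable $y_0\ge0$.
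It needs no upper bound because it does not occur in $\Phi$.
We take $\Lambda$ also larger than all current coefficients.
This gives $w_0=\Lambda<w_1<\dots<w_{v+5}<2w_0$.
We have $R\ge2w_0$, because a solution exists and its entries sum to at least $2$.
Only nine merges involve $\nu$, so all numbers are moderate.
A record and a value of $\tau$ yield the values of all variables by direct computation.
\end{proof}

\subsection{The Knapsack}
\label{sec:knapsack}

We represent each variable $y_j$ by a weight class $Y_j$.
The coefficients of the items in the sets $Y_j$ and $M_j$ will be almost proportional to their weights, so that sets solving~\eqref{eq:equation} are the critical ones.
Further items, called \emph{switches}, allow the lifting procedure to produce these coefficients.
Let
\[
H\define\Gamma+(m+1)G+1,\qquad\pi_{-1}\define0,\qquad\pi_j\define Hw_j\ \ (0\le j<v),\qquad\pi_v\define Hw_v-1.
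\]
The numbers $\pi_j$ are strictly increasing.
Further, let
\[
u\define\pi_v,\qquad\Omega\define2u,\qquad n_0\define2R,\qquad B\define n_0w_0,\qquad t_j\define u-\pi_j+\pi_{j-1}\ \ (j\in[v]_0).
\]
Then $0\le t_j\le u$ and $B\ge4R$, and every solution of~\eqref{eq:equation} has $y_0\le n_0$.
The capacity and the right-hand side are
\[
\beta\define\Omega B+u\qquad\text{and}\qquad\rho\define HB+u.
\]
Table~\ref{tab:items} lists the items with their weights.
For $\xi\in\R^M$, it also defines a coefficient vector $\alpha^\xi$.

\begin{table}[ht]
\centering
\caption{The items of the knapsack.}
\label{tab:items}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
items & number & weight & coefficient in $\alpha^\xi$\\
\midrule
$A$ & $u$ & $1$ & $1$\\
$e$ & $1$ & $\Omega w_0-\pi_0+1$ & $1$\\
$Y_j$, $j\in[v]_0$ & $n_j$ & $\Omega w_j$ & $\pi_j$\\
$M_j$, $j\in[5]$ & $\card{M_j}$ & $\Omega w_{v+j}$ & $Hw_{v+j}+\xi_i$ for item $i$\\
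switch $z_j$, $j\in[v]_0$ & $1$ & $\beta-(\Omega w_j+t_j)$ & $\rho-(\pi_j+t_j)$\\
switch $z_*$ & $1$ & $\beta-(\Omega R+u)$ & $\rho-(HR-\Gamma+u)$\\
\bottomrule
\end{tabular}
\end{table}

There are at most $2v+10=O(\log k)$ different weights, all between $1$ and $\beta$.
Both $\beta$ and the number $n$ of items are moderate.
Every switch weighs at least $\Omega(B-R)>\beta/2$, so a feasible set contains at most one switch.

\begin{lemma}
\label{lem:valid}
Let $\gamma\in Q$ and $\xi=\xi(\gamma)$.
Then $(\alpha^\xi)\T x\le\rho$ is valid, and all entries of $\alpha^\xi$ are at least~$1$.
\end{lemma}
\begin{proof}
The coefficients of the switches are at least $H(B-R)$.
By Lemma~\ref{lem:admissible}, those on $M$ are at least $H-(m+1)G\ge1$.
This proves the second claim.

Let $X$ be feasible, and let $X'$ be $X$ without its switch, if it has one.
Then $a(X')\le\Omega\omega^*+t^*$, and we need to show $\alpha^\xi(X')\le\rho^*$, where
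\[
(\omega^*,t^*,\rho^*)=
\begin{cases}
(B,\ u,\ HB+u) & \text{if $X$ contains no switch},\\
(R,\ u,\ HR-\Gamma+u) & \text{if }z_*\in X,\\
(w_j,\ t_j,\ \pi_j+t_j) & \text{if }z_j\in X.
\end{cases}
\]
Call the items of $M\cup Y_0\cup\dots\cup Y_v$ \emph{large}.
Let $\Omega\omega$ be the weight of the large items in $X$, and let $t\define\card{X\cap A}\le u$.
Since $\xi\le0$, the large items contribute at most $H\omega$.
As $t^*\le u$, $\pi_0\le u$, and $\Omega=2u$, feasibility implies the following.
\begin{itemize}
\item If $e\notin X$, then $\omega\le\omega^*$, and equality implies $t\le t^*$.
\item If $e\in X$, then $\omega+w_0\le\omega^*$, and equality implies $t+1\le t^*+\pi_0$.
\end{itemize}

Suppose that $X$ contains no switch or contains $z_*$.
If $\omega<\omega^*$, then $\alpha^\xi(X')\le H(\omega^*-1)+u+1\le\rho^*$, because $H\ge\Gamma+1$.
So let $\omega=\omega^*$, which implies $e\notin X$.
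Without a switch, we get $\alpha^\xi(X')\le HB+u$.
With $z_*$, the numbers $y_j=\card{X\cap Y_j}$ and $c=c(X\cap M)$ solve~\eqref{eq:equation}.
Hence $c\in\cC$ and $y_v=\Gamma+\varphi(c)$.
Since $\xi$ is admissible,
\[
\alpha^\xi(X')=HR-y_v+\xi(X\cap M)+t\le HR-\Gamma+u.
\]

Now suppose that $z_j\in X$, and recall that $\rho^*=\pi_j+t_j=\pi_{j-1}+u$ and $w_j<2w_0$.
If $e\in X$, then $X$ has no large item, and $\alpha^\xi(X')=t+1$.
This is at most $u+1\le\rho^*$ for $j\ge1$, and at most $t_0+\pi_0=\rho^*$ for $j=0$.
If $e\notin X$, then $X$ has at most one large item, and this item lies in $Y_0\cup\dots\cup Y_j$.
If $X$ meets $Y_j$, then $t\le t_j$ and $\alpha^\xi(X')\le\pi_j+t_j$.
Otherwise, $\alpha^\xi(X')\le\pi_{j-1}+u$.
\end{proof}

Let $C\define A\cup\{e\}$ and $D\define\{z_0\}$.
We have $a(C)=\Omega w_0+t_0+1$, and hence $a(C\cup D)=\beta+1$.
Thus $C\cup D$ is a minimal cover, and $C$ is a minimal cover for the capacity $\beta-a(D)$.
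By Table~\ref{tab:items}, the following sets are tight for $(\alpha^\xi)\T x\le\rho$, whatever $\xi$ is:
\begin{enumerate}
\item[(T1)] for $i\in C$, the set $(C\cup D)\setminus\{i\}$;
\item[(T2)] for $j\in[v]_0$ and $i\in Y_j$, the set consisting of $z_j$, $i$, and the first $t_j$ items of $A$;
\item[(T3)] the set $Y_0\cup A$;
\item[(T4)] for $j\in[v]$, the set consisting of $z_j$, the first item of $Y_{j-1}$, and $A$.
\end{enumerate}
The sets in (T4) have weight at most $\beta-\Omega+u<\beta$.

For $X\subseteq M$ with $c(X)\in\cC$, fix a solution $y$ of~\eqref{eq:equation} with $c=c(X)$.
Let $\widehat X$ consist of $X$, $z_*$, $A$, and $y_j$ items of each $Y_j$.
Then
\begin{equation}
\label{eq:hat}
a(\widehat X)=\beta\qquad\text{and}\qquad\alpha^\xi(\widehat X)=\rho+\xi(X)-\varphi(c(X)).
\end{equation}
In particular, $\widehat\emptyset$ is tight for every $\xi$.
Let $\cT$ consist of the sets (T1)--(T4), the set $\widehat\emptyset$, and the sets $\widehat X$ for all anchors $X$.

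\begin{proposition}
\label{prop:facets}
The unit facets for which all sets in $\cT$ are tight are exactly the inequalities $(\alpha^{\xi(\gamma)})\T x\le\rho$, where $\gamma$ is a corner of $Q$.
All of them are 1-LCIs.
\end{proposition}
\begin{proof}
Let $\gamma$ be a corner and $\alpha=\alpha^{\xi(\gamma)}$.
The inequality $\alpha\T x\le\rho$ is valid by Lemma~\ref{lem:valid}.
The sets in $\cT$ are tight by Lemma~\ref{lem:admissible} and~\eqref{eq:hat}.
Moreover, $\card C-1+\alpha(D)=u+(\rho-u)=\rho$.
Order the items as
\[
C,\quad Y_0,\quad z_0,\quad z_1,\ Y_1,\quad z_2,\ Y_2,\quad\dots,\quad z_v,\ Y_v,\quad z_*,\quad M,
\]
where $M$ is ordered as in Lemma~\ref{lem:order}.
The sets (T2) are witnesses for the items of the sets $Y_j$, the set (T3) for $z_0$, the sets (T4) for $z_1,\dots,z_v$, and $\widehat\emptyset$ for $z_*$.
If $i\in M$ is the last item of a binding set $X$, then $\widehat X$ is a witness for $i$.
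By Lemma~\ref{lem:witness}, the inequality is a 1-LCI, and hence a unit facet.

Conversely, let $\tilde\alpha\T x\le\tilde\rho$ be a unit facet for which all sets in $\cT$ are tight.
By (T1), the vector $\tilde\alpha$ has a constant value $\zeta$ on $C$, and $\tilde\alpha_{z_0}=\tilde\rho-\zeta u$.
By (T2) with $j=0$, it has the value $\zeta\pi_0$ on $Y_0$.
Now (T3) gives $\tilde\rho=\zeta\rho$, so $\zeta>0$.
Using (T4) and (T2) in turn for $j=1,\dots,v$, and then $\widehat\emptyset$, we find that all coefficients outside of $M$ are $\zeta$ times those in Table~\ref{tab:items}.
Thus $\tilde\alpha=\zeta\alpha^\xi$ for some $\xi\in\R^M$.

By~\eqref{eq:hat}, the vector $\xi$ is admissible and all anchors are binding.
Lemma~\ref{lem:admissible} gives $\xi=\xi(\gamma)$ with $\gamma\in Q$.
By Lemma~\ref{lem:valid}, the smallest entry of $\tilde\alpha$ is $\zeta$.
Since $\zeta$ is a positive integer and some entry equals $1$, we get $\zeta=1$.
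In particular, $\gamma$ is integral.

Suppose that $\gamma$ is the midpoint of two different points of $Q$.
The map $\gamma\mapsto\alpha^{\xi(\gamma)}$ is affine and injective.
By Lemma~\ref{lem:valid}, our inequality is then the average of two different valid inequalities with right-hand side $\rho$.
Each of its tight sets is tight for both, which is impossible since these sets span $\R^n$.
Hence $\gamma$ is an integral vertex of $Q$, and thus a corner by Observation~\ref{obs:corner}.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}
\label{thm:model}
For all $k,\nu\ge2$, one can construct in moderate time a knapsack with $O(\log k)$ different weights, and with a moderate capacity and number of items, that has pairwise non-equivalent 1-LCIs $(\alpha^{p,q})\T x\le\rho$, for $p,q\in[\nu-1]_0^k$, with the following property.
For every pairwise function $g$, there are $\varepsilon>0$ and a rational point $\bar x\in[0,1]^n$ with $a\T\bar x\le\beta$ such that
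\begin{enumerate}
\item $(\alpha^{p,q})\T\bar x-\rho=\varepsilon\,g(p,q)$ for all $p,q$, and
\item if $g\le0$, then $\bar x$ satisfies every unit facet.
\end{enumerate}
The point $\bar x$ can be computed in moderate time multiplied by a polynomial in the encoding length of~$g$.
\end{theorem}
\begin{proof}
Let $\alpha^{p,q}\define\alpha^{\xi(\gamma^{p,q})}$, which gives a 1-LCI by Proposition~\ref{prop:facets}.
The set $M_1$ is a weight class, and the coefficients on it do not increase from one block to the next.
Their multiset therefore determines all sums $U_\ell$.
By Lemma~\ref{lem:objective}, the inequalities are pairwise non-equivalent.

Let $x^0$ be the average of the sets in $\cT$.
Every item lies in some member of $\cT$: the sets (T1) and (T2) cover everything except $M\cup\{z_*\}$, and the anchors cover $M$.
Every item is also missing from one of the sets (T1) and (T3).
The sets (T4) have weight less than $\beta$.
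Consequently, $x^0$ has slack at least $1/\card\cT$ in each of the constraints $0\le x_i\le1$ and $a\T x\le\beta$.
By integrality, it also has slack at least $1/\card\cT$ in every unit facet for which some member of $\cT$ is not tight.

Let $h$ be the function of Lemma~\ref{lem:objective}.
The entries of $\alpha^{\xi(\gamma)}$ on $M_1$ differ from those of $\gamma$ by constants, and its entry at $e$ is $1$.
We can therefore compute a rational vector $\delta$, supported on $M_1\cup\{e\}$, with $(\alpha^{\xi(\gamma)})\T\delta=h(\gamma)$ for all $\gamma$.
Set
\[
\varepsilon\define\frac1{\card\cT\,(n!+\beta)(\norm\delta+1)}\qquad\text{and}\qquad\bar x\define x^0+\varepsilon\delta.
\]
Note that $n!$ has only $O(n\log n)$ bits.
By Observation~\ref{obs:unit}, the point $\bar x$ still satisfies all inequalities mentioned in the previous paragraph.
By Proposition~\ref{prop:facets}, every other unit facet belongs to a corner $\gamma$.
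It holds with equality at $x^0$, so $(\alpha^{\xi(\gamma)})\T\bar x-\rho=\varepsilon h(\gamma)$.
Both claims now follow from Lemma~\ref{lem:objective}.
\end{proof}

\section{Lower Bounds for Separation Algorithms and Extended Formulations}
\label{sec:lower}

We combine Theorem~\ref{thm:model} with two known results.
The first concerns the problem of deciding whether a graph on $\nu$ vertices has a clique of size $k$.

\begin{proposition}[\cite{CHKX,Cygan}]
\label{prop:clique}
The clique problem is W[1]-hard with respect to $k$.
Unless ETH fails, it cannot be solved in time $f(k)\nu^{o(k)}$ for any computable function $f$.
\end{proposition}

The second is the rectangle covering bound of Yannakakis, applied with the estimate of Kaibel and Weltge for the unique disjointness matrix.

\begin{proposition}[\cite{KW,Yannakakis}]
\label{prop:udisj}
Suppose that a polytope has valid inequalities indexed by $p\in\{0,1\}^d$ and contains points indexed by $y\in\{0,1\}^d$, such that the slack of inequality $p$ at point $y$ is positive if $y\T p=0$ and zero if $y\T p=1$.
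Then every extended formulation of the polytope has size at least $1.5^d-1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a constant $\Delta\ge1$ and a computable function $f_0$ such that the knapsack of Theorem~\ref{thm:model} has at most $\Delta\log_2k$ different weights, and such that its capacity and its number of items are at most $f_0(k)\nu^\Delta$.
Let $\varepsilon_0\define1/(2\Delta)$.

\emph{Part 1.}
Let $k\define\lfloor2^{\sigma/\Delta}\rfloor$, and let $\nu$ be the largest power of two with $f_0(k)\nu^\Delta\le n$.
For large $n$, we have $\nu\ge n^{1/(2\Delta)}$.
The knapsack for $k$ and $\nu$ is $\sigma$-sparse and has at least $\nu^{2k}$ classes of 1-LCIs.

Let $d\define k\log_2\nu$.
By writing each entry in binary, we identify $[\nu-1]_0^k$ with $\{0,1\}^d$.
For $y\in\{0,1\}^d$, define
\[
g^y(p,q)\define-(1-y\T p)(1-y\T q)-d^2\,\card{\{r\in[k]:p_r\ne q_r\}},
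\]
where the inner products are taken in $\{0,1\}^d$.
After expanding the product, every term depends on at most one $p_r$ and at most one $q_s$.
Thus $g^y$ is a pairwise function.
We have $g^y(p,p)=-(1-y\T p)^2$.
For $p\ne q$, we have $g^y(p,q)\le0$, because the product has absolute value at most $d^2$.

The point that Theorem~\ref{thm:model} assigns to $g^y$ therefore lies in the closure of $\cF$.
The inequality $(\alpha^{p,p})\T x\le\rho$ belongs to $\cF$, and its slack at this point is a positive multiple of $(1-y\T p)^2$.
By Proposition~\ref{prop:udisj}, every extended formulation of the closure has size at least $1.5^d-1$.
For large $n$, both this number and $\nu^{2k}$ are at least $\nu^{k/2}\ge n^{k/(4\Delta)}$.
For large $\sigma$, we have $k/(4\Delta)\ge2^{\varepsilon_0\sigma}$.

\emph{Part 2.}
Given $k\ge2$ and a simple graph with vertex set $[\nu-1]_0$, consider the pairwise function
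\[
g(p,q)\define1-\card{\{r:p_r\ne q_r\}}-\card{\{(r,s):r\ne s\text{ and }\{p_r,q_s\}\text{ is not an edge}\}}.
\]
It is positive exactly if $p=q$ and $p$ lists the vertices of a clique of size $k$.
Construct the knapsack and the point $\bar x$ of Theorem~\ref{thm:model}.
If the graph has such a clique, then $\bar x$ violates a 1-LCI, and hence a member of $\cF$.
Otherwise, $g\le0$, so $\bar x$ satisfies all unit facets, and hence all members of $\cF$.

Even with $a$ and $\beta$ in unary, the construction takes time $f_1(k)\nu^{O(1)}$ for a computable function $f_1$, and this also bounds the input length $N$.
As $\sigma\le\Delta\log_2k$, it is a parameterized reduction, which proves W[1]-hardness.
Moreover, $2^{\varepsilon_0\sigma}\le\sqrt k$.
A separation algorithm with running time $f(\sigma)N^{2^{\varepsilon_0\sigma}}$ would thus solve the clique problem in time $f_2(k)\nu^{O(\sqrt k)}$ for a computable function $f_2$.
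By Proposition~\ref{prop:clique}, this contradicts ETH.
\end{proof}

\paragraph{Conclusions}
The approach of Hojny and Roy, which treats one equivalence class at a time, extends to all sequentially lifted cover inequalities.
Its exponent then grows from $O(\sigma)$ to $2^{\Theta(\sigma)}$, and one down-lifted variable already causes this growth.
No other exact linear formulation of the closure avoids it, and under ETH no other exact separation algorithm does.

Our bounds are asymptotic, and the constant $\varepsilon_0$ that the construction gives is small.
They make no statement about the sparsities $3$ and $4$ tested in~\cite{HR}, for which the growth of the number of classes would be worth determining.
For larger sparsity, they suggest that an exact separation routine should work with the knapsack polytope itself rather than with its LCIs.

\end{document}
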